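\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\def\EE{\mathbb{E}}
\def\II{\mathbb{I}}
\def\calA{{\cal A}}
\def\calC{{\cal C}}
\def\calE{{\cal E}}
\def\calF{{\cal F}}
\def\calG{{\cal G}}
\def\calL{{\cal L}}
\def\calR{{\cal R}}
\def\calS{{\cal S}}
\def\calV{{\cal V}}
\def\sfB{{\sf B}}
\def\Gap{\mathrm{Gap}}
\def\KL{\mathrm{KL}}

\begin{document}

\title{\bf Instance-Optimal Value Enhancement of Offline Reinforcement Learning via a Universal Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A value enhancement method takes an offline reinforcement learning algorithm and returns a better one. We ask where this process ends: is there one algorithm that is as good as every other, on every Markov decision process? We compare with all algorithms that ignore the arbitrary labels of the states, including those designed with full knowledge of the process. Consider $n$ states, transition probabilities at most $C/n$, and data with good coverage. We show that the answer changes when the number of observed transitions is of order $n\log n/\log C$. Below this threshold, the Bayes policy for one fixed prior matches all such algorithms up to $n^{-c/\log C}$, using $o(n)$ additional transitions from a known behavior policy. This holds even when each state is seen only a bounded number of times, so that consistent estimation is impossible. A second algorithm allows an unknown behavior policy and polynomially long horizons. Above the threshold, every algorithm falls short of some competitor by an amount of the order of the minimax regret. The best shortfall that can be guaranteed at all sample sizes is of exact order $\sqrt{\log C/\log n}$. The results extend Robbins's compound decision theory to sequential decision making. They are statistical, and the algorithms are not computationally efficient.
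\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) learns a decision policy from data collected in advance. In mobile health and similar applications, these data are scarce relative to the number of situations the policy must cover. Two reasonable algorithms can then return policies of quite different values from the same dataset. Shi, Qi, Wang and Zhou (2023) proposed to address this by \emph{value enhancement}. They take the policy produced by an existing algorithm and apply a trust region update based on a triply robust estimator. The update loses little value, and it accelerates convergence when the initial policy and the nuisance estimators are consistent.

The fundamental question behind their proposal is how far enhancement can go. An enhanced algorithm is again an algorithm, and someone who understands the environment better might enhance it further. One would like a single procedure that, in every Markov decision process (MDP), already achieves what any algorithm could achieve there. The question is most pressing when each state is observed only a few times. No algorithm is then consistent, and convergence rates say little about which to use.

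Answering it raises two challenges. First, the comparison must exclude the algorithm that simply stores the optimal policy of the MDP at hand. Following Robbins (1951), we compare with \emph{label-invariant} algorithms, whose behavior does not depend on how the states are numbered. Tabular fitted Q-iteration, pessimistic value iteration, spectral methods for latent states (Jedra et al., 2023) and their tabular trust region enhancements are of this kind. A competitor may also use a coarse feature of the state, such as the action of a given initial policy. It may be chosen with full knowledge of the MDP.

Second, this competitor knows about $n^2$ parameters, where $n$ is the number of states, whereas we observe about $n$ transitions. In classical compound decision problems each unit has its own observations, and the competitor's knowledge reduces to a mixing distribution that can be estimated. Here each observation involves two states. The competitor can combine weak evidence along all paths of the observed transition graph, and it is not clear that its knowledge has any short summary.

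We show that it has one, up to a threshold sample size. Suppose that transition probabilities are at most $C/n$, and write $\lambda=\log n/\log C$. Under the coverage and growth conditions of Section 4, our results are as follows.
\begin{enumerate}
\item[(I)] With fewer than a constant times $n\lambda$ transitions, the Bayes policy for one explicit prior matches every label-invariant algorithm up to $n^{-c/\log C}$. It uses $o(n)$ additional transitions and a known behavior policy (Theorem 1).
\item[(II)] With logarithmically many additional transitions per state, a second algorithm matches every label-invariant algorithm when the behavior policy is unknown and the horizon is as large as $n^{c/\log C}$ (Theorem 2).
\item[(III)] With more than a constant times $n\lambda$ transitions, no such guarantee is possible (Theorem 3). The best shortfall attainable at all sample sizes is of order $\lambda^{-1/2}$ (Corollary 1).
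\end{enumerate}
The prior is a block model with $n^{2/5}$ latent classes. The true MDP need not be close to any block model. The main technical result is that, once the labels are shuffled, a sparse dataset is almost as likely under this prior as under the true MDP (Lemma 1). We prove it by replacing the states, one at a time, with members of a small representative sample.

Existing optimality results for tabular offline RL are minimax (Rashidinejad et al., 2021; Li et al., 2024), locally minimax (Yin and Wang, 2021), or based on large deviations in a fixed MDP (Li, Kuhn and Sutter, 2025). They do not compare two algorithms on the same MDP. Safe policy improvement (Laroche et al., 2019) compares with one baseline. Xiao et al.\ (2021) showed that instance optimality up to a constant factor in regret is impossible for offline bandits. Our guarantee is additive and uses the large number of states.

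The closest earlier work is outside RL. Hannan and Robbins (1955), Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) studied permutation-invariant benchmarks for independent units. Gilliland, Hannan and Huang (1976) and Datta (1991) proved asymptotic optimality of hierarchical Bayes rules in such problems. Orlitsky and Suresh (2015) and Valiant and Valiant (2016) competed with label-invariant benchmarks in distribution estimation. For pairwise data, oracle inequalities for block models (Klopp, Tsybakov and Verzelen, 2017) pay for an approximation error and for estimating the class of each vertex. Neither cost is negligible in our setting. To our knowledge, no earlier result competes with the label-invariant benchmark in an MDP.

The remainder of the paper has four sections. Section 2 defines the benchmark. Section 3 presents the algorithms, and Section 4 their properties and the lower bounds. Section 5 discusses limitations. All proofs are in the appendices.

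\section{Preliminaries}

We describe the model and the data in Section 2.1 and the benchmark in Section 2.2.

\subsection{Value function and the offline data}

Let $\calS$ be a set of $n$ states, $\calA$ a finite set of actions and $\calR\subset[0,1]$ a known finite set of rewards. Given the past, the reward and next state have law $p(r,s'|s,a)$, where $(s,a)$ is the current state-action pair.

Each state has a known feature $\phi(s)$, which takes one of $F$ values. The feature may be constant. It may also record discretized covariates or the action of an initial policy. The initial distribution $\nu$ is known and depends on $s$ only through $\phi(s)$.

The data are independent trajectories $(S_0,A_0,R_0,\ldots,S_T)$ with $S_0\sim\nu$ and actions drawn from a stationary behavior policy $b$. We call $M=(p,b)$ an \emph{instance}. For a discount factor $0<\gamma<1$, the value of a stationary, possibly stochastic, policy $\pi$ is
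\[
\calV_M(\pi)=\sum_{t\ge0}\gamma^t\,\EE^\pi(R_t),\qquad S_0\sim\nu .
\]
Values lie in $[0,H]$, where $H=1/(1-\gamma)$. An algorithm $\sfB$ is a randomized map from datasets to stationary policies. We write $J_N(\sfB,M)$ for the expected value of its output when it receives $N$ trajectories from $M$.

\subsection{Label-invariant algorithms and the enhancement gap}

Let $\calG$ be the group of permutations of $\calS$ that preserve $\phi$. Each $\sigma\in\calG$ acts on datasets, policies and instances by renaming $s$ as $\sigma(s)$. We call $\sfB$ \emph{label-invariant} if $\sfB(\sigma D)$ and $\sigma\sfB(D)$ have the same law for all $\sigma\in\calG$ and all datasets $D$. Define
\[
J_N^*(M)=\sup\{J_N(\sfB,M):\ \sfB\text{ is label-invariant}\}.
\]
The supremum is taken separately for each $M$. A label-invariant enhancement of a label-invariant algorithm is again label-invariant. Hence $J_N^*(M)$ is a ceiling for all such enhancements, however they are tuned and however often they are repeated.

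We allow our own algorithm $\widehat\sfB$ to see $m$ additional trajectories, and define its \emph{enhancement gap} as
\[
\Gap(\widehat\sfB,M)=J_N^*(M)-J_{N+m}(\widehat\sfB,M).
\]
Some allowance is needed for a statement that covers all $N$. Even with $N=0$, the competitor knows the best constant action.

We will use the following form of the benchmark. Let $\bar P$ be the law obtained by drawing $\sigma$ uniformly from $\calG$ and then drawing data from $\sigma M$. For a label-invariant $\sfB$,
\begin{equation}\label{eq:orbit}
J_N(\sfB,M)=\EE_{\bar P}\,\calV_{\sigma M}\{\sfB(D)\}.
\end{equation}
The best competitor is thus a Bayesian who knows $M$ up to the names of its states.

\section{Universal Value Enhancement}

In view of \eqref{eq:orbit}, a natural plan is to estimate $M$ up to relabeling and then imitate this Bayesian. The plan fails, since most of the $n^2$ transitions are never observed. We use instead a fixed prior that predicts new data almost as well as $\bar P$. Section 3.1 defines the prior, and Sections 3.2 and 3.3 turn its predictions into policies.

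\subsection{A universal prior}

Let $k=\lceil n^{2/5}\rceil$ and $\calE=(\calA\times\calR)\cup\calA$. The prior $\Lambda$ generates an instance in three steps.
\begin{enumerate}
\item[(a)] Create $k$ classes for each value of $\phi$. Independently assign each state $s$ a class $X_s$, uniform among the classes of $\phi(s)$.
\item[(b)] For each $e\in\calE$ and each ordered pair of classes $(i,j)$, draw an independent weight $W_e(i,j)$, uniform on $[0,1]$.
\item[(c)] Let $p(r,s'|s,a)$ be proportional to $W_{(a,r)}(X_s,X_{s'})$ as a function of $(r,s')$. If $b$ is unknown, let $b(a|s)$ be proportional to $W_a(X_s,X_s)$ as a function of $a$.
\end{enumerate}
The prior depends on neither the sample size nor the constants in our conditions. The posterior mean of the value is continuous in $\pi$, so it has a maximizer. We fix one for each dataset and call it the \emph{Bayes policy}.

\subsection{The complete algorithm}

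Suppose first that $b$ is known and depends on the state only through $\phi$, as in a randomized trial.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} $N+m$ trajectories.
\begin{enumerate}
\item[]\textbf{Step 0.} Relabel the data by a uniformly random $\sigma\in\calG$.
\item[]\textbf{Step 1.} Draw $i$ uniformly from $\{0,\ldots,m-1\}$ and keep the first $N+i$ trajectories.
\item[]\textbf{Step 2.} Compute the Bayes policy and return it in the original labels.
\end{enumerate}
Step 0 prevents tie-breaking from depending on the labels. Step 1 is the usual device for converting a bound on cumulative prediction error into a bound for a single prediction (Yang and Barron, 1999).

\subsection{Unknown behavior policies and long horizons}

Predictions under $b$ determine values only weakly when the horizon is long. A few trajectories from the right policies would resolve this. We cannot collect them, but there are few enough possibilities that we can try all of them and validate the results.

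Given $0<\epsilon<1$, and with $C$, $\lambda$ and $c_2$ as in Section 4, let
\begin{equation}\label{eq:par}
L=\lceil H\log(H/\epsilon)\rceil,\qquad m_0=\lceil ne^{-4c_2\lambda/5}\rceil,\qquad m_1=\lfloor \epsilon n/(HL^2C)\rfloor .
\end{equation}
A \emph{hint} is any list of at most $2m_0$ trajectories of length $L$. When we condition on a hint, we regard its actions as chosen by an experimenter, so only its transitions enter the likelihood.

\medskip
\noindent\textbf{Algorithm 2.} \emph{Input:} $N+m$ trajectories.
\begin{enumerate}
\item[]\textbf{Step 0.} Relabel the data by a uniformly random $\sigma\in\calG$.
\item[]\textbf{Step 1.} For every hint, compute the Bayes policy given the first $N$ trajectories and the hint. Call the resulting set of policies $\Pi$.
\item[]\textbf{Step 2.} For each $(s,a)$, store the reward and next state at its first occurrence in the last $m$ trajectories. Call the pair \emph{missing} if it does not occur.
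\item[]\textbf{Step 3.} For each $\pi\in\Pi$, simulate $m_1$ rollouts of length $L$ from $\nu$ by replaying the stored outcomes. A rollout stops if it reaches a missing pair. Return, in the original labels, the policy with the largest average discounted return.
\end{enumerate}
Step 3 is a version of the artificial trajectories of Fonteneau et al.\ (2013).

\section{Theory}

Section 4.1 gives the guarantees for the two algorithms, and Section 4.2 shows that they cannot extend to larger samples. Throughout, $\lambda=\log n/\log C$ and $n$ exceeds an absolute constant. We use the constants $c_1=10^{-5}$, $c_2=10^{-3}$ and $c_3=6000$, which we have not optimized. We impose the following conditions.

\medskip
\noindent (C1) For some $C\ge\max(2,|\calA|,|\calR|)$, we have $p(r,s'|s,a)\le C/(n|\calR|)$ and $\nu(s)\le C/n$ for all $s,a,r,s'$.

\noindent (C2) For some $\kappa\ge2$, we have $b(a|s)\ge1/\kappa$, and $1/\kappa\le n\Pr(S_t=s)\le\kappa$ under $b$, for all $s,a$ and $0\le t\le T$.

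\noindent (C3) $\log C\le(\log n)^{1/3}$, $F\le n^{1/40}$ and $T\le\sqrt n$.
\medskip

Condition (C1) is a bounded transition density. Shi et al.\ (2023) use a bound on $p/\nu$ of the same kind, which they obtain by assuming that $\nu$ is bounded away from zero. The condition permits zero entries, full rank and several closed classes. Condition (C2) is a coverage condition. For stationary data, it requires the stationary distribution to be comparable to the uniform one. Condition (C3) limits the growth of the other parameters, and gives $\lambda\ge(\log n)^{2/3}$. We assume no latent structure and no convergence rates for nuisance estimators.

\subsection{Properties of the estimated policy}

\begin{theorem}[Universal Value Enhancement]\label{thm1}
Suppose (C1)--(C3) hold, and $b$ is known and depends on the state only through $\phi$. If $(N+m)T\le c_1n\lambda/\kappa$, then for every $1\le L\le T$, Algorithm 1 satisfies
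\[
\Gap(\widehat\sfB,M)\le 2H\gamma^L+3\kappa^L\sqrt{\frac{ne^{-c_2\lambda}}{m}} .
\]
\end{theorem}

To interpret the bound, fix $\gamma$ and $\kappa$, and take
\begin{equation}\label{eq:choice}
\lambda\le T\le e^{c_2\lambda/4},\qquad m=\lceil ne^{-c_2\lambda/2}\rceil .
\end{equation}
Then $mT=o(n)$, so the additional data amount to a vanishing number of transitions per state. Choosing $L=\lfloor c_2\lambda/(8\log\kappa)\rfloor$ gives, for large $n$,
\begin{equation}\label{eq:poly}
\Gap(\widehat\sfB,M)\le Ke^{-c\lambda}=Kn^{-c/\log C},
\end{equation}
where $K$ and $c>0$ depend only on $\gamma$ and $\kappa$. For fixed $C$ the gap is polynomially small in $n$.

Theorem \ref{thm1} holds for each instance. If $M$ has latent classes, low rank, or any other structure that a label-invariant method can exploit, then Algorithm 1 gains as much as the best such method without being told of the structure. Averaging over $M$ shows that it is also nearly Bayes optimal for every $\calG$-invariant prior on these instances, because the Bayes algorithm for such a prior can be taken label-invariant.

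The usual tabular algorithms do not have this property. Call an algorithm \emph{action-symmetric} if it is invariant, in the sense of Section 2.2, under renaming the actions separately in each state. Tabular fitted Q-iteration and pessimistic value iteration with random tie-breaking are examples. By the \emph{basic setting} we mean two actions, $\calR=\{0,1\}$, constant $\phi$, uniform $\nu$ and $b$, $18\le C\le n$ and $T\le\sqrt n$.

\begin{prop}\label{prop1}
In the basic setting, let $NT\ge n$ and $m\le N$. Every action-symmetric algorithm has gap at least $(H/40)\sqrt{n/(NT)}$ on some instance satisfying (C1) and (C2).
\end{prop}

This gap does not vanish when $NT$ is proportional to $n$. It is at least of order $\lambda^{-1/2}$ for all $n\le NT\le n\lambda$, and so far exceeds \eqref{eq:poly}.

The exponent $c$ in \eqref{eq:poly} is of order $1/(H\log\kappa)$. The next theorem removes this dependence on the horizon, and it allows $b$ to be an unknown function of the state. It also covers the case $T=1$ of unlinked transitions.

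\begin{theorem}\label{thm2}
Suppose (C1)--(C3) hold, $NT\le c_1n\lambda/\kappa$, $0<\epsilon<1$ and $H/\epsilon\le e^{c_2\lambda/20}$. Let $L$ be as in \eqref{eq:par}. If
\[
mT\ge4\kappa^2n\log(2HLC/\epsilon),
\]
then Algorithm 2 satisfies $\Gap(\widehat\sfB,M)\le16\epsilon$.
\end{theorem}

For fixed $\kappa$, complete knowledge of the unlabeled MDP is therefore worth at most $O\{\log(HC/\epsilon)\}$ transitions per state. In comparison, finding an $\epsilon$-optimal policy can require order $H^2/\epsilon^2$ transitions per state, as Step 2 of Appendix B.3 shows.

\subsection{The limit of value enhancement}

Once $NT$ exceeds a multiple of $n\lambda$, a competitor that knows $p$ may be able to recognize most states from the observed transitions. It can then look up their optimal actions.

\begin{theorem}\label{thm3}
In the basic setting, let $NT\ge c_3n\lambda$ and $m\le N$. For every algorithm $\widehat\sfB$ there is an instance $M$ satisfying (C1) and (C2) with
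\[
\Gap(\widehat\sfB,M)\ge\frac H{40}\sqrt{\frac n{NT}} .
\]
\end{theorem}

Theorem \ref{thm3} does not assume (C3). If $C$ is a fixed power of $n$, then $\lambda$ is bounded, and the gap stays bounded away from zero at a sample size proportional to $n$. Some restriction such as (C1) is therefore necessary.

To match Theorem \ref{thm3} we need a regret bound without the usual factor $\sqrt{\log n}$, which would make the bound trivial near the threshold. The following one uses the idea of sparse sampling (Kearns, Mansour and Ng, 2002).

\begin{prop}\label{prop2}
Under (C1)--(C3), there is an algorithm $\sfB$, not depending on $M$, with $\max_\pi\calV_M(\pi)-J_N(\sfB,M)\le K\sqrt{n/(NT)}$. Here $K$ depends only on $\gamma$ and $\kappa$.
\end{prop}

Let $g(N)=\inf_{\widehat\sfB}\sup_M\Gap(\widehat\sfB,M)$, where $M$ ranges over the instances that satisfy (C1) and (C2). Combining \eqref{eq:poly}, Theorem \ref{thm3} and Proposition \ref{prop2} gives the following.

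\begin{corollary}[Phase Transition]
Fix $\gamma$ and $\kappa$. In the basic setting, suppose (C3) and \eqref{eq:choice} hold. For large $n$, with constants depending only on $\gamma$ and $\kappa$,
\[
g(N)\le Kn^{-c/\log C}\ \text{ if }NT\le \frac{c_1n\lambda}{2\kappa},
\qquad
g(N)\asymp\sqrt{\frac n{NT}}\ \text{ if }NT\ge c_3n\lambda,
\]
and
\[
\sup_Ng(N)\asymp\sqrt{\frac{\log C}{\log n}} .
\]
\end{corollary}

The advantage of knowing the unlabeled MDP is thus not monotone in the sample size. It is negligible for small samples, is largest near $n\lambda$ transitions, and then decays at the root-$NT$ rate.

\section{Discussion}

We have shown that value enhancement has an attainable limit when data are scarce. One algorithm reaches, on every instance in our class, the value of the best label-invariant algorithm for that instance. The range of sample sizes for which this holds is determined up to a constant factor. Lemma 1 concerns only noisy pairwise observations, so it may also be useful for prediction in sparse networks.

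The results have several limitations. Both algorithms require exact posterior calculations and a global search over policies, and we have no polynomial-time implementation. The guarantees are asymptotic in $n$, and our constants are far from practical. Competitors that use features rich enough to identify individual states lie outside the benchmark. Finally, (C3) excludes datasets made of a few very long trajectories, for which a mixing condition would be natural. It would be interesting to find the exact constant in the threshold, and to learn whether an efficient algorithm can match all efficient label-invariant algorithms.

\appendix

\section{Some additional technical details}

This appendix assumes (C1) and (C3). All $o(1)$ terms are uniform under these conditions.

\subsection{Probes and transcripts}

The normalizing constants of $p$ couple all the states. We remove them by generating the data through rejection sampling. Define
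\[
w_{(a,r)}(u,v)=\frac{n|\calR|\,p(r,v|u,a)}C,\qquad w_a(u,v)=\frac{|\calA|\,b(a|u)}C .
\]
These numbers lie in $[0,1]$ by (C1).

A \emph{draw} is a transition or, when $b$ is unknown, an action chosen by $b$. To draw a transition from $(u,a)$, propose $(r,v)$ uniformly, accept it with probability $w_{(a,r)}(u,v)$, and repeat until acceptance. To draw an action at $u$, do the same with uniform proposals $a$ and acceptance probability $w_a(u,u)$. Both procedures give the correct law, and each attempt succeeds with probability exactly $1/C$.

We record each attempt as a \emph{probe} $(e,u,v,y)$, where $e\in\calE$ and $y\in\{0,1\}$ indicates acceptance. The probe \emph{involves} the states $u$ and $v$. A \emph{transcript} $\omega$ consists of the data and all the probes, and $|\omega|$ is the number of probes. Rejected probes appear only in the analysis.

For an array $w$ indexed by types, and an assignment $X$ of a type to each state, let
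\[
\calL(\omega;w,X)=\prod_{(e,u,v,y)\in\omega}w_e(X_u,X_v)^y\{1-w_e(X_u,X_v)\}^{1-y}.
\]
For the true array the types are the states themselves. For the prior they are the classes. Define
\[
\bar\calL(\omega)=\EE\,\calL(\omega;w,\sigma),\qquad \calL_\Lambda(\omega)=\EE\,\calL(\omega;W,X),
\]
where $\sigma$ is uniform on $\calG$ and $(W,X)$ is drawn as in Section 3.1.

The \emph{load} $\ell(v)$ of a state is a sum over the probes that involve it. An accepted probe contributes $\log C$, and a rejected probe contributes $-\log(1-1/C)$. Call $v$ \emph{heavy} if $\ell(v)>(\log n)/20$.

\subsection{A likelihood comparison}

\begin{lemma}\label{lem1}
For every transcript $\omega$ with $\bar\calL(\omega)>0$,
\[
\log\frac{\bar\calL(\omega)}{\calL_\Lambda(\omega)}\le n^{7/8}\log(|\omega|+2)+10\sum_{v\ \mathrm{heavy}}\ell(v).
\]
\end{lemma}

The proof is a replacement argument in the style of Lindeberg. The random order in Step 2 is borrowed from Radhakrishnan's (1997) proof of Bregman's theorem. We use Hoeffding's (1963) inequality in the following form. The mean of $j$ values sampled from a population in $[0,1]$, with or without replacement, exceeds the population mean by $t$ with probability at most $e^{-2jt^2}$. The same bound holds for the lower tail.

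\medskip
\noindent\textit{Proof}: \textbf{Step 1.} We construct a small set of representative types. Add a dummy type $\circ$ to $\calS$, and set $w_e(x,x')=1/C$ whenever $x$ or $x'$ equals $\circ$. A \emph{factor} is one of the functions
\[
x\mapsto w_e(x,x'),\qquad x\mapsto w_e(x',x),\qquad x\mapsto w_e(x,x),
\]
with $e\in\calE$ and $x'\in\calS\cup\{\circ\}$, or one minus such a function. There are $O(C^2n)$ factors, and each is at most $1-1/C$ at $x=\circ$.

Let $\calF$ be the set of products $f$ of factors with $f(\circ)\ge n^{-1/20}$. Such a product has at most $C\log n$ terms. Hence
\[
\Gamma=\log(2n|\calF|)=O(C\log^2n)=n^{o(1)} .
\]
Let $k_0=\lceil2n^{1/20}\sqrt{\Gamma k}\rceil$ and $\delta=k_0/k=n^{-3/20+o(1)}\le1/2$. For a multiset $U$ of types, write $U(f)$ for the average of $f$ over $U$.

Consider a cell $\calS_z=\{s:\phi(s)=z\}$. By Hoeffding's inequality and a union bound, there is a multiset of $k-k_0$ elements of $\calS_z$ over which every $f\in\calF$ has average at least $\calS_z(f)-\sqrt{\Gamma/k}$. Add $k_0$ copies of $\circ$ and call the result $\calC_z$. Since $\delta f(\circ)\ge2\sqrt{\Gamma/k}$ for $f\in\calF$,
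\begin{equation}\label{eq:code1}
\calC_z(f)\ge(1-\delta)\{\calS_z(f)+\sqrt{\Gamma/k}\}\qquad\text{for all }f\in\calF .
\end{equation}
Since $\calC_z$ contains $\circ$, we also have
\begin{equation}\label{eq:code2}
\calC_z(f)\ge f(\circ)/k\qquad\text{for all }f\ge0 .
\end{equation}

\noindent\textbf{Step 2.} We choose the order of replacement. For an ordering $v_1,\ldots,v_n$ of $\calS$ and $\sigma\in\calG$, let $z_j=\phi(v_j)$ and
\[
U_j=\calS_{z_j}\setminus\{\sigma(v_{j+1}),\ldots,\sigma(v_n)\}.
\]
The set $U_j$ depends on $\sigma$ only through $\sigma(v_{j+1}),\ldots,\sigma(v_n)$. Its size depends only on the ordering. Call $U_j$ \emph{good} if $|U_j|<k$, or if $U_j(f)\le\calS_{z_j}(f)+\sqrt{\Gamma/k}$ for all $f\in\calF$.

Fix $\sigma$ and choose the ordering at random. For each cell and each size, exactly one of the sets $U_j$ lies in that cell and has that size, and it is a uniformly random subset. All $n$ sets are therefore good with probability at least $1-n|\calF|e^{-2\Gamma}\ge1/2$. Multiply by $\calL(\omega;w,\sigma)$ and average over $\sigma$. It follows that some ordering satisfies
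\[
Z_0:=\EE\big[\calL(\omega;w,\sigma)\,\II(\text{all }U_j\text{ are good})\big]\ge\bar\calL(\omega)/2 .
\]
We fix this ordering, which may depend on $\omega$.

\medskip
\noindent\textbf{Step 3.} We replace the states one at a time. Let $\xi_j$ be uniform on $\calC_{z_j}$, independently over $j$ and independently of $\sigma$. Let $X^{(j)}$ assign the type $\xi_i$ to $v_i$ for $i\le j$, and the type $\sigma(v_i)$ to $v_i$ for $i>j$. Define
\[
Z_j=\EE\big[\calL(\omega;w,X^{(j)})\,\II(U_i\text{ is good for all }i>j)\big].
\]
To compare $Z_{j-1}$ with $Z_j$, condition on $\xi_1,\ldots,\xi_{j-1}$ and $\sigma(v_{j+1}),\ldots,\sigma(v_n)$. The indicators in both expressions are then fixed. As a function of the type $x$ of $v_j$, the likelihood is a constant times $f(x)$, where $f$ collects the probes involving $v_j$. This $f$ is a product of factors, with $0\le f\le1$ and $f(\circ)=e^{-\ell(v_j)}$.

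Under the conditioning, $\sigma(v_j)$ is uniform on $U_j$. So $f$ is averaged to $U_j(f)$ in $Z_{j-1}$ and to $\calC_{z_j}(f)$ in $Z_j$. Only the case in which $U_j$ is good contributes to $Z_{j-1}$. If $v_j$ is not heavy and $|U_j|\ge k$, then $f\in\calF$, and \eqref{eq:code1} gives $Z_{j-1}\le Z_j/(1-\delta)$. In every other case, \eqref{eq:code2} and $U_j(f)\le1$ give $Z_{j-1}\le ke^{\ell(v_j)}Z_j$.

At most $Fk$ indices have $|U_j|<k$. A heavy state satisfies $\log k\le9\ell(v)$. Multiplying the $n$ inequalities yields
\begin{equation}\label{eq:hybrid}
\log\frac{\bar\calL(\omega)}{Z_n}\le\log2+2\delta n+Fk\log n+10\sum_{v\ \mathrm{heavy}}\ell(v).
\end{equation}

\noindent\textbf{Step 4.} We compare $Z_n$ with the prior. Identify the $k$ classes of the feature value $z$ with the $k$ members of $\calC_z$. This turns $w$ into a table $w^*$ indexed by classes, with at most $d=|\calE|F^2k^2\le n^{17/20+o(1)}$ entries. Moreover, $Z_n=\EE\,\calL(\omega;w^*,X)$ with $X$ drawn as in Section 3.1.

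Let $\eta=1/(|\omega|+2)$. With prior probability at least $\eta^d$, every entry of $W$ lies in the corresponding interval $[(1-\eta)w^*,(1-\eta)w^*+\eta]$. On this event, $W\ge(1-\eta)w^*$ and $1-W\ge(1-\eta)(1-w^*)$. Hence
\[
\calL_\Lambda(\omega)\ge\eta^d(1-\eta)^{|\omega|}Z_n\ge e^{-1}\eta^dZ_n .
\]
Combine this with \eqref{eq:hybrid}. Each of $d$, $\delta n$ and $Fk\log n$ is at most $n^{17/20+o(1)}$, and $17/20<7/8$. The lemma follows. \hfill$\square$

\subsection{Prediction under the universal prior}

A \emph{design} collects a fixed number of trajectories of fixed lengths, each started from $\nu$. Each trajectory follows either $b$ or a policy chosen by a fixed rule from the earlier data. Any randomness used by this rule is counted as part of the data.

For a given design, let $\bar P$ be the law of the data under a uniformly relabeled $M$. Let $P_\Lambda$ be their law under an instance drawn from $\Lambda$. Write $N_v$ for the number of times $v$ appears in the trajectories. Call the design \emph{light} if it makes at most $n\lambda/2400$ draws and $\EE_{\bar P}\,e^{2N_v}\le e^{\lambda/2400}$ for every $v$.

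\begin{lemma}\label{lem2}
Every light design satisfies $\KL(\bar P\,\|\,P_\Lambda)\le ne^{-c_2\lambda}$.
\end{lemma}

\noindent\textit{Proof}: Rejection sampling with acceptance probabilities $W_e(X_u,X_v)$ generates exactly the instance of Section 3.1. The probability of a transcript is therefore $\bar\calL(\omega)$ under the first model and $\calL_\Lambda(\omega)$ under the second, times a common factor. That factor accounts for the proposals, for $\nu$, and for the known action probabilities. Discarding the rejected probes can only decrease the divergence. By Lemma \ref{lem1},
\begin{equation}\label{eq:kl}
\KL(\bar P\,\|\,P_\Lambda)\le n^{7/8}\,\EE\log(|\omega|+2)+10\log C\sum_v\EE\{Y_v\,\II(Y_v>\lambda/20)\},
\end{equation}
where $Y_v=\ell(v)/\log C$. A draw uses $C$ probes on average, so the first term is at most $2n^{7/8}\log n$.

For the second term, condition on the relabeling and the data. The rejected probes of different draws are then independent. The number $G$ of probes in a draw is geometric with mean $C$, and $\EE e^{tG/C}\le1/(1-t)$ for $0\le t<1$. A draw contributes at most $\Xi=1+3G/C$ to $Y_v$, and
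\[
\EE e^{\Xi/10}\le e^{0.1}/0.7\le e^{1/2}.
\]
At most $3N_v$ draws have an accepted probe that involves $v$. In any other draw, each rejected probe involves $v$ with probability at most $n^{-1}/(1-1/C)\le2/n$. The contribution $\chi$ of such a draw thus satisfies $0\le\chi\le\Xi$ and $\EE(\chi|G)\le2\Xi/n$. By convexity,
\[
\EE e^{\chi/10}\le1+(2/n)(\EE e^{\Xi/10}-1)\le e^{2/n}.
\]
Multiplying over the draws and removing the conditioning, we obtain
\[
\EE e^{Y_v/10}\le e^{2\lambda/2400}\,\EE e^{3N_v/2}\le e^{\lambda/800}.
\]
Since $y\,\II(y>\lambda/20)\le20e^{y/10-\lambda/400}$, the second term of \eqref{eq:kl} is at most $200n(\log C)e^{-\lambda/800}$.

By (C3), $\lambda\to\infty$ and $\log C\le\sqrt\lambda$. Also $\lambda\le\log n/\log2$. Each term of \eqref{eq:kl} is therefore at most $ne^{-\lambda/1000}/2$ for large $n$. \hfill$\square$

\medskip
We record two consequences of (C1)--(C3) for trajectories that follow $b$. First, a trajectory contains $v$ at least $j$ times with probability at most $(2\kappa T/n)(TC/n)^{j-1}$. Since $e^2TC/n\le1/2$, a sample of $N'$ trajectories satisfies
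\begin{equation}\label{eq:mgf}
\EE e^{2N_v}\le(1+4e^2\kappa T/n)^{N'}\le\exp(30\kappa N'T/n).
\end{equation}
Second, a trajectory visits $(s,a)$ at least $T/(\kappa^2n)$ times in expectation. Given one visit, the expected number is at most $1+TC/n\le2$. Hence
\begin{equation}\label{eq:visit}
\Pr\{\text{a trajectory visits }(s,a)\}\ge T/(2\kappa^2n).
\end{equation}
Both bounds hold for every relabeling of $M$.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm1}}

After Step 0, the data have law $\bar P$ and the relevant instance is $\sigma M$. The design makes $(N+m)T$ draws, and it is light by \eqref{eq:mgf}.

Let $D_i$ denote the first $N+i$ trajectories. Let $\tau_i$ be the total variation distance between the conditional laws of the next trajectory given $D_i$, under $\bar P$ and under $P_\Lambda$. The chain rule, Pinsker's inequality and Lemma \ref{lem2} give
\begin{equation}\label{eq:tv}
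\frac1m\sum_{i=0}^{m-1}\EE\tau_i\le\sqrt{\frac{ne^{-c_2\lambda}}{2m}} .
\end{equation}
Here and below, expectations are under $\bar P$.

Write $\bar\calV_i(\pi)$ and $\calV_i^\Lambda(\pi)$ for the posterior means of the value given $D_i$ in the two models. Consider the importance sampling statistic (Precup, Sutton and Singh, 2000)
\[
\psi_\pi=\sum_{t<L}\gamma^tR_t\prod_{j\le t}\frac{\pi(A_j|S_j)}{b(A_j|S_j)}\in[0,2\kappa^L].
\]
In every instance, the value of $\pi$ minus the mean of $\psi_\pi$ lies in $[0,H\gamma^L]$. Averaging over each of the two posteriors gives
\[
|\bar\calV_i(\pi)-\calV_i^\Lambda(\pi)|\le H\gamma^L+2\kappa^L\tau_i\qquad\text{for all }\pi .
\]
The Bayes policy $\pi_i$ maximizes $\calV_i^\Lambda$. Consequently,
\[
\bar\calV_i(\pi)\le\bar\calV_i(\pi_i)+2H\gamma^L+4\kappa^L\tau_i\qquad\text{for all }\pi .
\]
Let $\sfB$ be label-invariant and take $\pi=\sfB(D_0)$. This policy depends only on $D_i$ and on independent randomness. By \eqref{eq:orbit}, the expectation of the left side is $J_N(\sfB,M)$. The average of $\EE\bar\calV_i(\pi_i)$ over $i$ is $J_{N+m}(\widehat\sfB,M)$. The theorem now follows from \eqref{eq:tv}. \hfill$\square$

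\subsection{Proof of Theorem \ref{thm2}}

Let $\zeta=e^{-c_2\lambda}$, so that $H\le H/\epsilon\le\zeta^{-1/20}$. By (C3), each of $C$, $\lambda$ and $\log n$ is $\zeta^{-o(1)}$. It follows from \eqref{eq:par} that $H\gamma^L\le\epsilon$ and
\begin{equation}\label{eq:sizes}
L\le\zeta^{-1/20-o(1)},\qquad m_0L\le n\zeta^{3/4-o(1)},\qquad m_1\ge n\zeta^{3/20+o(1)}.
\end{equation}
Counting the hints gives $\log(2|\Pi|)=O(m_0L\log n)\le n\zeta^{3/4-o(1)}$. In Step 1 we show that $\Pi$ contains a good policy. In Step 2 we show that the algorithm finds one.

\medskip
\noindent\textbf{Step 1.} Let $\sfB$ be label-invariant, and let $\pi^{\sfB}$ be its output on the first $N$ relabeled trajectories. For the analysis only, continue the experiment for $m_0$ rounds. In round $i$, let $\pi_i$ be the Bayes policy given all data so far. Then draw one trajectory of length $L$ from $\pi_i$ and one from $\pi^{\sfB}$. The extra trajectories form a hint, so every $\pi_i$ belongs to $\Pi$.

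This design is light. By \eqref{eq:sizes}, the extra trajectories contain at most $n/C$ states in total. Given the past, each equals $v$ with probability at most $C/n$. They therefore multiply the bound \eqref{eq:mgf} by at most $(1+e^2C/n)^{n/C}\le e^8$, and $30c_1\lambda+8\le\lambda/2400$ for large $n$. The number of draws is at most $2NT+n\le n\lambda/2400$.

Let $\tau_i$ be the total variation distance between the two predictive laws of the pair of trajectories in round $i$. As in \eqref{eq:tv}, the average of $\EE\tau_i$ is at most $\sqrt{n\zeta/m_0}\le\zeta^{1/10}\le\epsilon/H$. A discounted return over $L$ steps lies in $[0,H]$, and its mean falls short of the value by at most $\epsilon$. The two posterior means of the value thus differ by at most $\epsilon+H\tau_i$, both at $\pi_i$ and at $\pi^{\sfB}$.

Since $\pi_i$ maximizes the posterior mean under $\Lambda$, equation \eqref{eq:orbit} gives
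\[
J_N(\sfB,M)\le\EE\calV_{\sigma M}(\pi_i)+2\epsilon+2H\,\EE\tau_i .
\]
The set $\Pi$ does not depend on $\sfB$. Averaging over $i$ and taking the supremum over $\sfB$, we obtain
\begin{equation}\label{eq:list}
\EE\max_{\pi\in\Pi}\calV_{\sigma M}(\pi)\ge J_N^*(M)-4\epsilon .
\end{equation}

\noindent\textbf{Step 2.} Condition on $\sigma$ and the first $N$ trajectories, which fixes $\Pi$. We may generate the last $m$ trajectories by giving each $(s,a)$ an independent stack of outcomes from its transition law, read in order. The top entries of the stacks form a \emph{complete table} with independent entries. The stored table agrees with it except at missing pairs.

Let $B$ be the number of missing pairs. By \eqref{eq:visit} and the condition on $m$,
\[
\EE B\le nC\exp\{-mT/(2\kappa^2n)\}\le\frac{\epsilon^2n}{4H^2L^2C}\le\frac{\epsilon m_1}H .
\]

Fix $\pi\in\Pi$. Run its rollouts in sequence on the complete table, with the same starting states and action randomness as in the algorithm. Let $Y_i$ be the return of rollout $i$. Let $I_i$ indicate that one of its first $L$ states has been visited before, by this rollout or an earlier one. Until such a repeat, the rollout reads only fresh entries, so it can be coupled with a genuine trajectory of $\pi$. At most $m_1L$ states have entries that were read. By (C1),
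\[
\EE(I_i\mid\text{earlier rollouts})\le\frac{L^2Cm_1}n\le\frac\epsilon H,\qquad
|\EE(Y_i\mid\text{earlier rollouts})-\calV_{\sigma M}(\pi)|\le2\epsilon .
\]
The rollouts with $I_i=0$ use disjoint sets of states, so at most $B$ of them meet a missing pair. The average return $\widehat\calV(\pi)$ computed by the algorithm therefore satisfies
\[
\Big|\widehat\calV(\pi)-\frac1{m_1}\sum_iY_i\Big|\le\frac H{m_1}\Big(B+\sum_iI_i\Big).
\]

Center $Y_i$ and $HI_i$ at their conditional means. By the Azuma--Hoeffding inequality, each of the two centered averages is sub-Gaussian with variance proxy $H^2/(4m_1)$. The expected maximum of its absolute value over $\Pi$ is at most
\[
H\sqrt{\log(2|\Pi|)/(2m_1)}\le H\zeta^{3/10-o(1)}\le\epsilon .
\]
Adding the bounds gives $\EE\max_{\pi\in\Pi}|\widehat\calV(\pi)-\calV_{\sigma M}(\pi)|\le6\epsilon$. The selection thus loses at most $12\epsilon$ in expectation. Together with \eqref{eq:list}, this proves the theorem. \hfill$\square$

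\subsection{Proofs of Theorem \ref{thm3} and Proposition \ref{prop1}}

\noindent\textbf{Step 1.} We construct the transitions. Let $\rho=\max(2/C,n^{-1/4})$, so that $\rho\le1/9$ and $\log(1/\rho)\ge(\log C)/4$. There is a directed graph on $\calS$ with the following properties.
\begin{enumerate}
\item[(i)] All in-degrees and out-degrees are within $1\%$ of $\rho n$. The number of paths of length two from any state to any state is within $2\%$ of $\rho^2n$.
\item[(ii)] For a permutation $\tau$, call $u$ \emph{ambiguous} if $\tau u\ne u$ and more than $2\rho^2n$ states $v$ satisfy both $u\to v$ and $\tau u\to\tau v$. Every permutation has at most $n/100$ ambiguous states.
\end{enumerate}
To see this, include each ordered pair independently with probability $\rho$. Property (i) holds with probability tending to one, by Chernoff's bound and $\rho^2n\ge\sqrt n$.

For (ii), a given moved state is ambiguous with probability at most $e^{-\rho^2n/3}$. Among any $n/100$ moved states we can choose $n/300$ for which the pairs $\{u,\tau u\}$ are disjoint. The corresponding events are independent. So (ii) fails with probability at most $n!\,2^ne^{-\rho^2n^2/900}$, which tends to zero.

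Fix such a graph and let $\Delta=0.1\sqrt{n/(NT)}$. For $\theta\in\calA^{\calS}$, define $M_\theta$ as follows. The next state is a uniformly chosen out-neighbor, whatever the action. The reward is an independent Bernoulli variable with mean $1/2+\Delta\,\II(a=\theta_s)$.

We have $p(r,s'|s,a)\le0.6/(0.99\rho n)\le C/(2n)$, so (C1) holds. By (i), the law of $S_1$ and all rows of the two-step transition matrix have entries in $[0.9/n,1.1/n]$. The same is then true of the law of every $S_t$, and (C2) holds. It also follows that the regret $\max_{\pi'}\calV_{M_\theta}(\pi')-\calV_{M_\theta}(\pi)$ lies between $0.9$ and $1.1$ times
\[
H\Delta\cdot\frac1n\sum_s\{1-\pi(\theta_s|s)\}.
\]

\noindent\textbf{Step 2.} We bound the regret of any algorithm from below, by Assouad's method. Let $\theta$ and $\theta'$ differ only at $s$. Each visit to $s$ contributes at most $4\Delta^2$ to the divergence between the two data laws. With at most $2N$ trajectories, this divergence is at most $(2.2NT/n)\,4\Delta^2=0.088$. The total variation distance is then at most $0.21$.

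For uniformly random $\theta$, the expectation of $1-\pi(\theta_s|s)$ is therefore at least $0.39$ for each $s$. The expected regret of any algorithm, averaged over $\theta$, is at least $0.35H\Delta$.

An action-symmetric algorithm has the same expected regret for all $\theta$. When $\theta$ is constant, the algorithm that always plays that action is label-invariant and has no regret. This proves Proposition \ref{prop1}.

\medskip
\noindent\textbf{Step 3.} We construct a competitor for each $\theta$ when $NT\ge c_3n\lambda$. Call a permutation $\tau$ \emph{consistent} if $\tau u\to\tau v$ is an edge for every observed transition from $u$ to $v$. The algorithm $\sfB_\theta$ picks a consistent $\tau$ uniformly at random, or any permutation uniformly if there is none. It then plays $\theta_{\tau s}$ in state $s$. This algorithm is label-invariant. Under $M_\theta$ the identity is consistent. We show that all consistent permutations are close to it, by a union bound of the kind used in graph alignment (Cullina and Kiyavash, 2016).

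Let $j=\lceil NT/(5n)\rceil$, and call a state \emph{thin} if fewer than $j$ transitions from it are observed. By the argument for \eqref{eq:visit}, each trajectory contains a transition from a given state with probability at least $0.45T/n$. Since $NT/n\ge c_3$, Chernoff's bound shows that a state is thin with probability at most $10^{-4}$. With probability at least $0.99$, at most $n/100$ states are thin.

Generate the transitions from each state by reading an independent stack. Suppose $\tau$ moves $u$, and $u$ is not ambiguous. Then each entry $v$ of its stack satisfies $\tau u\to\tau v$ with probability at most $2\rho/0.99\le\sqrt\rho$.

If at most $n/100$ states are thin and a consistent $\tau$ moves at least $n/20$ states, then at least $n/50$ moved states are neither thin nor ambiguous. The first $j$ entries of all their stacks must pass this test. The probability that this happens for some $\tau$ and some set of such states is at most
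\[
n!\,2^n\rho^{jn/100}\le(2n)^n\exp(-NT\log C/2000)\le(2n)^nn^{-3n}\le0.01 .
\]
With probability at least $0.98$, the competitor therefore plays the optimal action in all but $n/20$ states. Its expected regret is at most $1.1H\Delta(0.05+0.02)\le0.08H\Delta$.

By Step 2, the algorithm $\widehat\sfB$ has expected regret at least $0.35H\Delta$ for some $\theta$. For that $\theta$, its gap is at least $H\Delta/4$. This proves Theorem \ref{thm3}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop2}}

Let $K$ denote constants that depend only on $\gamma$ and $\kappa$. Let $Q^*$ and $V^*$ be the optimal action-value and value functions. Put $\beta=\sqrt\gamma$. Since $|\calA|\le\kappa$, we can choose $q\ge2$, depending only on $\gamma$ and $\kappa$, with $\gamma|\calA|^{1/q}\le\beta$. Write $\|\cdot\|_q$ for the $L_q$ norm over the data. We use the inequality $\|\max_a|\xi_a|\|_q\le|\calA|^{1/q}\max_a\|\xi_a\|_q$.

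Split the trajectories into disjoint batches of sizes $N_h=\lfloor(1-\beta)\beta^hN\rfloor$ for $h\ge0$. Proceed backward in $h$. Let $\widehat Q_h(s,a)$ be the average of $R_t+\gamma\max_{a'}\widehat Q_{h+1}(S_{t+1},a')$ over the first visits to $(s,a)$ in the trajectories of batch $h$. Set it to zero if there are none. The algorithm returns a greedy policy $\widehat\pi$ for $\widehat Q_0$.

The number $B$ of terms in this average is binomial. By \eqref{eq:visit}, $1+\EE B\ge\beta^hNT/(Kn)$. Given $B$ and $\widehat Q_{h+1}$, the terms are independent, lie in $[0,H]$, and have mean equal to the Bellman backup of $\widehat Q_{h+1}$. By Hoeffding's and Chernoff's inequalities, the $L_q$ distance between $\widehat Q_h(s,a)$ and this backup is at most
\[
K\|(1+B)^{-1/2}\|_q\le K(1+\EE B)^{-1/2}\le K\beta^{-h/2}\sqrt{n/(NT)} .
\]
Let $e_h=\max_s\|\max_a|\widehat Q_h(s,a)-Q^*(s,a)|\|_q$. Minkowski's inequality gives
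\[
e_h\le K\beta^{-h/2}\sqrt{n/(NT)}+\beta e_{h+1}.
\]
Since $e_h\le H$, iterating yields $e_0\le K\sqrt{n/(NT)}$.

Finally, the loss $u=V^*-V^{\widehat\pi}\ge0$ satisfies
\[
u(s)\le2\max_a|\widehat Q_0(s,a)-Q^*(s,a)|+\gamma\max_a\sum_{r,s'}p(r,s'|s,a)u(s').
\]
The same norm inequalities give $\max_s\|u(s)\|_q\le2e_0/(1-\beta)$. Averaging over $\nu$ completes the proof. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Cullina, D. and Kiyavash, N. (2016), Improved achievability and converse bounds for Erd\H{o}s--R\'enyi graph matching, \emph{SIGMETRICS}.
\item Datta, S. (1991), Asymptotic optimality of Bayes compound estimators in compact exponential families, \emph{Annals of Statistics} 19.
\item Fonteneau, R., Murphy, S. A., Wehenkel, L. and Ernst, D. (2013), Batch mode reinforcement learning based on the synthesis of artificial trajectories, \emph{Annals of Operations Research} 208.
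\item Gilliland, D. C., Hannan, J. and Huang, J. S. (1976), Asymptotic solutions to the two state component compound decision problem, Bayes versus diffuse priors on proportions, \emph{Annals of Statistics} 4.
\item Greenshtein, E. and Ritov, Y. (2009), Asymptotic efficiency of simple decisions for the compound decision problem, \emph{IMS Lecture Notes--Monograph Series} 57.
\item Han, Y. and Niles-Weed, J. (2024), Approximate independence of permutation mixtures, arXiv preprint.
\item Hannan, J. F. and Robbins, H. (1955), Asymptotic solutions of the compound decision problem for two completely specified distributions, \emph{Annals of Mathematical Statistics} 26.
\item Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, \emph{Journal of the American Statistical Association} 58.
\item Jedra, Y., Lee, J., Prouti\`ere, A. and Yun, S.-Y. (2023), Nearly optimal latent state decoding in block MDPs, \emph{AISTATS}.
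\item Kearns, M., Mansour, Y. and Ng, A. Y. (2002), A sparse sampling algorithm for near-optimal planning in large Markov decision processes, \emph{Machine Learning} 49.
\item Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017), Oracle inequalities for network models and sparse graphon estimation, \emph{Annals of Statistics} 45.
\item Laroche, R., Trichelair, P. and Tachet des Combes, R. (2019), Safe policy improvement with baseline bootstrapping, \emph{ICML}.
\item Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024), Settling the sample complexity of model-based offline reinforcement learning, \emph{Annals of Statistics} 52.
\item Li, M., Kuhn, D. and Sutter, T. (2025), Towards optimal offline reinforcement learning, arXiv:2503.12283.
\item Orlitsky, A. and Suresh, A. T. (2015), Competitive distribution estimation: why is Good--Turing good, \emph{NeurIPS}.
\item Precup, D., Sutton, R. S. and Singh, S. (2000), Eligibility traces for off-policy policy evaluation, \emph{ICML}.
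\item Radhakrishnan, J. (1997), An entropy proof of Bregman's theorem, \emph{Journal of Combinatorial Theory, Series A} 77.
\item Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021), Bridging offline reinforcement learning and imitation learning: a tale of pessimism, \emph{NeurIPS}.
\item Robbins, H. (1951), Asymptotically subminimax solutions of compound statistical decision problems, \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}.
\item Shi, C., Qi, Z., Wang, J. and Zhou, F. (2023), Value enhancement of reinforcement learning via efficient and robust trust region optimization, arXiv:2301.02220.
\item Valiant, G. and Valiant, P. (2016), Instance optimal learning of discrete distributions, \emph{STOC}.
\item Xiao, C., Wu, Y., Lattimore, T., Dai, B., Mei, J., Li, L., Szepesv\'ari, C. and Schuurmans, D. (2021), On the optimality of batch policy optimization algorithms, \emph{ICML}.
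\item Yin, M. and Wang, Y.-X. (2021), Towards instance-optimal offline reinforcement learning with pessimism, \emph{NeurIPS}.
\end{list}

\end{document}
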